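\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}

\title{Distance Decay Limits the Smoothness of Spectral Isotropic
Covariance Functions on Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyharmonic resistance distances yield isotropic Gaussian processes of any
finite smoothness on a metric graph. We determine how much of this smoothness
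is compatible with distance decay, the requirement that a point lying behind a
separating set be no closer than the set itself. For every spectral distance
whose filter is positive, continuous and $O(1/\lambda)$ at infinity, we compute
up to absolute constants the largest factor, over all graphs, by which decay
fails across $n$ points. If this factor is finite for $n=1$, no completely
monotonic profile gives a twice mean-square differentiable process. If it is
finite for $n=2$, the filter is comparable to that of the effective resistance.
The polyharmonic distance of real order $p\geq1$ increases along the paths of
every tree exactly when $p\leq2$. For $p>2$, the worst failure of its square
among the vertices of trees with $q$ unit edges has order
$q^{\max\{p-2,\,2p-5\}}$. Finally, we construct on every metric graph a
non-spectral distance which has decay across single points and gives isotropic
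processes that are infinitely differentiable along the edges and satisfy the
Kirchhoff conditions up to order one.
\end{abstract}

\section{Introduction}

Isotropic covariance functions on a network are usually obtained by composing a
completely monotonic function with a variogram. \citet{Anderes} used the
effective resistance for this purpose, which gives non-differentiable
processes. \citet{FPA} obtained any finite smoothness by using instead
\begin{equation}\label{eq:intro}
  \gamma_p(x,y)=\sum_{k\geq1}\lambda_k^{-p}\bigl(\phi_k(x)-\phi_k(y)\bigr)^2,
\end{equation}
where $(\lambda_k,\phi_k)$ are the eigenpairs of the Kirchhoff--Laplace operator
and $p$ is a positive integer. The polyharmonic distance $d_p=\sqrt{\gamma_p}$
produces processes with $p-1$ mean-square derivatives. The case $p=1$ is the
resistance, and $d_2$ is the analogue of the biharmonic distance
\citep{Lipman,Black}. Fields with variogram \eqref{eq:intro} for real $p$ have
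since been studied by \citet{BCSW}. \citet{BolinSimas} replaced $\lambda^{-p}$ by
$(\kappa^2+\lambda)^{-1}$, and \citet{Alegria} obtained smooth models on trees
from the distances to the leaves.

A distance of this kind is meant to reflect the topology of the network. If
every route from $x$ to $y$ meets a set $S$, one expects $y$ to be no more
correlated with $x$ than the best point of $S$. For a variogram $\gamma$, this
is the case $D=1$ of
\begin{equation}\label{eq:decay}
  \min_{s\in S}\gamma(x,s)\leq D\,\gamma(x,y).
\end{equation}
On a river network it says that correlation does not increase as one walks away
from $x$. \citet[Proposition 3.9]{FPA} considered this inequality and showed that
it fails for $\gamma_p$ on $n\geq4$ parallel paths, with $|S|=n$. The ratio in
their example is $(n+4^{1-p})/4$, which hardly depends on $p$, and they read the
failure as a feature that the higher orders share with the resistance. Their
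example leaves open what happens on trees, how large the failure can be, and
whether another function of the eigenvalues would avoid it. A related
requirement, the absence of spurious local minima of a distance, appears in path
planning \citep{Chen}.

In this paper we answer these three questions. We replace $\lambda^{-p}$ by any
positive continuous filter $f(\lambda)$ that is $O(1/\lambda)$ at infinity. We
then determine, up to absolute constants, the best $D$ for which
\eqref{eq:decay} holds on all graphs and for all $|S|\leq n$
(Theorem~\ref{thm:main}). For $n=1$ it is finite if and only if
$\lambda^2f(\lambda)$ is comparable to a concave function. For $n\geq2$ it is
finite if and only if $f(\lambda)$ is comparable to $1/\lambda$. The orders
$p=1$, $1<p\leq2$ and $p>2$ therefore behave in three different ways. For $p>2$
we also find the order of the failure on trees with unit edges
(Theorem~\ref{thm:rate}).

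These bounds give a sharp limit on smoothness. No filter with bounded failure
on trees leads to a twice differentiable isotropic process, whatever the
completely monotonic profile (Theorem~\ref{thm:barrier}). We then pass this
limit by leaving the spectral class. A non-linear modification of $d_2$
satisfies \eqref{eq:decay} with $D=1$ for single points on every graph. It gives
processes of any smoothness, with the same vertex conditions as the isotropic
processes of \citet{FPA} (Theorem~\ref{thm:repair}). Two further lower bounds,
valid for arbitrary processes, show that second-order Kirchhoff conditions and
decay across pairs of points each come at the cost of uniform smoothness.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:spectral}
contains the bounds for spectral distances, and Section~\ref{sec:smooth} their
consequences for smoothness together with the new distance.
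Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion}
concludes. Appendix~\ref{app:technical} contains three technical lemmas, and the
main results are proved in Appendix~\ref{app:proofs}.

\section{Mathematical background}\label{sec:background}

\subsection{Metric graphs and differentiability}

A metric graph $G$ is always connected, with finitely many edges of finite
positive length. We write $\ell$ for its total length and $\diam G$ for its
shortest-path diameter. A function satisfies the Kirchhoff condition of even
order $i$ at a vertex if its exiting derivatives of order $i$ are equal there.
It satisfies the condition of odd order $i$ if they sum to zero.

All processes are centred and square-integrable, and $\norm{X}_2^2:=\E X^2$. The
variogram of $Z$ is $\norm{Z(x)-Z(y)}_2^2$. As in \citet{FPA}, we write
$Z\in C^m_j(G)$ if $Z$ has $m$ continuous mean-square derivatives on each closed
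edge and satisfies the Kirchhoff conditions of orders $0,\dots,j$ at every
vertex.

The Kirchhoff--Laplace operator $L$ is the self-adjoint operator of the form
$\int_Gu'w'$ on the space $H^1(G)$ of continuous, edge-wise $H^1$ functions
\citep{BK}. It has eigenvalues $0=\lambda_0<\lambda_1\leq\dots$ and an
orthonormal basis of real eigenfunctions $\phi_k$. Since the form is a Dirichlet
form, $e^{-tL}$ preserves non-negativity.

\subsection{Spectral distances and isotropic processes}

\begin{definition}
A \emph{filter} is a continuous function $f:(0,\infty)\to(0,\infty)$ such that
$\lambda f(\lambda)$ is bounded on $[1,\infty)$. Its \emph{spectral variogram} is
\[
  \gamma_f(x,y):=\sum_{k\geq1}f(\lambda_k)\bigl(\phi_k(x)-\phi_k(y)\bigr)^2,
\]
and $\sqrt{\gamma_f}$ is its \emph{spectral distance}.
\end{definition}

The growth condition only excludes models rougher than the resistance
$R:=\gamma_1$. We write $Z_f$ for a Gaussian process with variogram $\gamma_f$,
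and we keep the notation $\gamma_p$ for $f(\lambda)=\lambda^{-p}$ with real
$p\geq1$.

A \emph{profile} is a non-constant completely monotonic function that is
continuous at $0$. Thus $\psi(r)=\int e^{-tr}\nu(\mathrm dt)$ for a finite
measure $\nu$ on $[0,\infty)$ that is not concentrated at $0$. We use the
following result \citep{Schoenberg}, \citep[Theorems 2.1 and 4.3]{FPA}.

\begin{theorem}\label{thm:known}
Let $Z$ have variogram $\gamma$, positive off the diagonal, and let $\psi$ be a
profile. Then $\psi(\gamma)$ is strictly positive definite. Suppose also that
$Z\in C_1^m(G)$, with $1\leq m\leq\infty$, and that the derivatives of $\psi$ up
to order $m$ are finite at $0^+$. Then the Gaussian process with covariance
$\psi(\gamma)$ belongs to $C^m_1(G)$.
\end{theorem}

\subsection{Potentials}

Let $\En=\En(G)$ be $H^1(G)$ modulo constants, with inner product
$\ip{u,w}:=\int_Gu'w'$ and norm $\norm{\cdot}$. The \emph{potential}
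$h_{xy}\in\En$ is defined by $\ip{h_{xy},u}=u(x)-u(y)$. It is the voltage of a
unit current from $x$ to $y$, and the following facts are standard
\citep[see][]{BakerFaber}. The potential is linear between the vertices and the
points $x,y$, and it satisfies the first-order Kirchhoff condition away from
$x,y$. Moreover $h_{xy}(y)\leq h_{xy}\leq h_{xy}(x)$ and $|h_{xy}'|\leq1$.

Let $\bar u:=\ell^{-1}\int_Gu$, and define a bounded self-adjoint operator $A$ on
$\En$ by
\[
  \ip{Au,u}:=\min_c\int_G(u-c)^2=\int_G(u-\bar u)^2 .
\]
The functions $\phi_k/\sqrt{\lambda_k}$, $k\geq1$, form an orthonormal basis of
$\En$, and $A\phi_k=\phi_k/\lambda_k$. Hence
\begin{equation}\label{eq:operator}
  \gamma_f(x,y)=\ip{F(A)h_{xy},h_{xy}},\qquad
  F(t):=t^{-1}f(t^{-1}),\quad F(0):=0 .
\end{equation}
In particular $R(x,y)=\norm{h_{xy}}^2$ and
$\gamma_p(x,y)=\ip{A^{p-1}h_{xy},h_{xy}}$. Since $L(Au)=u-\bar u$, on a tree the
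derivative of $Au$ at a point $z$ inside an edge, in a given direction, is
\begin{equation}\label{eq:flux}
  (Au)'(z)=\int_{T_z}(u-\bar u),
\end{equation}
where $T_z$ is the part of the tree beyond $z$ in that direction.

\subsection{Distance decay}

A finite set $S$ \emph{separates} $x$ from $y$ if these points lie in different
components of $G\setminus S$.

\begin{definition}
For a variogram $\gamma$ on $G$, let $D_n(\gamma)$ be the least $D\in[0,\infty]$
such that \eqref{eq:decay} holds whenever $S$ separates $x$ from $y$ and
$|S|\leq n$. For a filter, let $D_n(f)$ be the supremum of $D_n(\gamma_f)$ over
all metric graphs. We call $\gamma$ \emph{superadditive} if
\[
  \gamma(x,y)\geq\gamma(x,s)+\gamma(s,y)
\]
whenever the point $s$ separates $x$ from $y$. This implies $D_1(\gamma)\leq1$.
\end{definition}

For the correlation $\rho=e^{-a\gamma}$, inequality \eqref{eq:decay} reads
$\rho(x,y)\leq\max_{s\in S}\rho(x,s)^{1/D}$. If $D_n(f)=\infty$, a suitable graph
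and a suitable $a$ make $x$ almost perfectly correlated with $y$ and almost
uncorrelated with every point of $S$.

Suppose that $s$ separates $x$ from $y$, and take the representatives of
$u=h_{xs}$ and $w=h_{ys}$ that vanish at $s$. They are non-negative. Let $u_0$ be
obtained from $u$ by setting it to zero on the component of $x$. Then
$\norm{u_0}^2=\ip{u,u_0}=u_0(x)-u_0(s)=0$, so $u$ vanishes outside that
component. The same argument applies to $w$, and therefore
\begin{equation}\label{eq:disjoint}
  u\geq0,\qquad w\geq0,\qquad uw=0,\qquad \ip{u,w}=0 .
\end{equation}

\section{Distance decay for spectral distances}\label{sec:spectral}

\subsection{Two-sided bounds}

We begin with a sufficient condition. A \emph{Bernstein function} has the form
\begin{equation}\label{eq:bernstein}
  g(\lambda)=a+b\lambda+\int_{(0,\infty)}(1-e^{-t\lambda})\,\nu(\mathrm dt),
\end{equation}
where $a,b\geq0$ and $\nu$ is a measure with
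$\int\min\{1,t\}\,\nu(\mathrm dt)<\infty$. The powers $\lambda^\beta$ with
$0\leq\beta\leq1$ are examples \citep{SSV}.

\begin{proposition}\label{prop:bernstein}
If $f$ is a filter and $\lambda^2f(\lambda)$ is a Bernstein function, then
$\gamma_f$ is superadditive on every metric graph.
\end{proposition}

For a general filter, define two numbers in $[1,\infty]$:
\[
  Q(f):=\sup_{\lambda,\mu>0}\frac{f(\mu)}{f(\lambda)}
        \min\Bigl\{\frac{\mu}{\lambda},\frac{\mu^2}{\lambda^2}\Bigr\},
  \qquad
  P(f):=\sup_{\lambda,\mu>0}\frac{\mu f(\mu)}{\lambda f(\lambda)} .
\]
Thus $Q(f)=1$ exactly when $\lambda f(\lambda)$ is non-increasing and
$\lambda^2f(\lambda)$ is non-decreasing.

\begin{theorem}\label{thm:main}
For every filter $f$ and every $n\geq2$,
\[
  \tfrac14\,Q(f)\leq D_1(f)\leq4\,Q(f),
  \qquad
  \tfrac{n-1}{4}\,P(f)\leq D_n(f)\leq n\,P(f).
\]
The lower bound on $D_1(f)$ remains true if only trees of maximum degree three
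are allowed. If $Q(f)<\infty$, there is a filter $\tilde f$ with
$f\leq\tilde f\leq4Q(f)f$ such that $\lambda^2\tilde f(\lambda)$ is a Bernstein
function.
\end{theorem}

Proposition~\ref{prop:bernstein} thus has a converse up to constants. A spectral
variogram whose failure is bounded on trees is uniformly comparable to one that
is superadditive on all graphs.

\begin{corollary}\label{cor:powers}
Let $f(\lambda)=\lambda^{-p}$ with real $p\geq1$.
\begin{enumerate}
\item If $p=1$, then $\gamma_p$ is superadditive and $D_n(f)\leq n$ for all $n$.
\item If $1<p\leq2$, then $\gamma_p$ is superadditive, but $D_2(f)=\infty$.
\item If $p>2$, then $D_1(f)=\infty$, already on trees of maximum degree three.
\end{enumerate}
\end{corollary}

Taking $\mu=1$ and $\lambda\to0$ shows that $Q(f)=\infty$ whenever $f$ is bounded
near $0$. Hence $D_1(f)=\infty$ also for the Whittle--Mat\'ern metrics of
\citet{BolinSimas} with $\kappa>0$, and for the filters $e^{-t\lambda}$ of the
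diffusion distances \citep{Coifman}.

\subsection{Polyharmonic distances on trees with unit edges}

The graphs in the proof of Theorem~\ref{thm:main} have edges of very different
lengths. The next result shows that the failure persists with equal lengths, and
gives its order.

\begin{theorem}\label{thm:rate}
Let $p>2$ be real and $q\geq2$. Let $K_p(q)$ be the maximum of
$\gamma_p(x,s)/\gamma_p(x,y)$ over all trees with $q$ edges of length one and all
vertices $x,s,y$ such that $s$ separates $x$ from $y$. There are positive
constants $c_p,C_p$, depending only on $p$, such that
\[
  c_p\,q^{\theta}\leq K_p(q)\leq C_p\,q^{\theta},\qquad
  \theta:=\begin{cases}p-2,&2<p\leq3,\\2p-5,&p\geq3.\end{cases}
\]
\end{theorem}

The two exponents come from two shapes of tree. For $p\geq3$, the order is
attained when $x$ and $y$ are twin leaves at the end of a long path. For $p<3$,
it is attained when each of them carries a fixed proportion of all the edges.

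\section{Smooth isotropic covariance functions with distance decay}
\label{sec:smooth}

\subsection{The limit for spectral distances}

\begin{theorem}\label{thm:barrier}
Let $f$ be a filter, $\psi$ a profile and $G$ a metric graph. Let $Y$ have
covariance $\psi(\gamma_f)$, and let $x$ be an interior point of an edge.
\begin{enumerate}
\item If $D_1(\gamma_f)$ is bounded over all trees of maximum degree three, then
\[
  \liminf_{\delta\to0^+}\delta^{-3}\,
  \E\bigl(Y(x+\delta)-2Y(x)+Y(x-\delta)\bigr)^2>0 .
\]
In particular, $Y$ has no second mean-square derivative at $x$.
\item If $D_2(f)<\infty$, then
$\liminf_{\delta\to0^+}\delta^{-1}\,\E(Y(x+\delta)-Y(x))^2>0$. In particular,
$Y$ has no mean-square derivative at $x$.
\end{enumerate}
The exponents $3$ and $1$ are attained by the covariances $e^{-\gamma_2}$ and
$e^{-\gamma_1}$, respectively.
\end{theorem}

\subsection{A smooth superadditive distance}

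For $a\neq b$ in $G$, let
\[
  v_{ab}(x):=\frac{h_{ab}(x)-h_{ab}(b)}{R(a,b)}
  =\frac12+\frac{R(x,b)-R(x,a)}{2R(a,b)}\in[0,1].
\]
This is the voltage at $x$ when $a$ is held at $1$ and $b$ at $0$. We have
$h_{xy}(a)-h_{xy}(b)=\ip{h_{xy},h_{ab}}=h_{ab}(x)-h_{ab}(y)$. Writing
$\ip{Ah_{xy},h_{xy}}$ as a double integral therefore gives
\begin{equation}\label{eq:biharmonic}
  \gamma_2(x,y)=\frac1{2\ell}\iint_{G\times G}
  R(a,b)^2\bigl(v_{ab}(x)-v_{ab}(y)\bigr)^2\dd a\dd b .
\end{equation}
The roughness of the biharmonic model comes from the corners of $v_{ab}$ at $a$
and $b$. These corners sit at the extreme values of $v_{ab}$, so an increasing
transformation can remove them without changing the order of the voltages.

\begin{definition}
Fix $\tau>0$ and an increasing $C^\infty$ bijection $\Theta$ of $[0,1]$ whose
derivatives of all positive orders vanish at $0$ and $1$. Set
\[
  \gamma_\star(x,y):=\frac1{2\ell}\iint_{G\times G}R(a,b)^2e^{-\tau/R(a,b)}
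  \bigl(\Theta(v_{ab}(x))-\Theta(v_{ab}(y))\bigr)^2\dd a\dd b
\]
and $d_\star:=\sqrt{\gamma_\star}$.
\end{definition}

The definition involves only the resistance and the length measure. It is
therefore unaffected by inserting or removing vertices of degree two.

\begin{theorem}\label{thm:repair}
The following statements hold on every metric graph $G$.
\begin{enumerate}
\item $d_\star$ is a distance and $\gamma_\star$ is superadditive.
\item $\gamma_\star$ is the variogram of a Gaussian process
$Z_\star\in C^\infty_1(G)$. For $j\geq1$ we have
$\norm{Z_\star^{(j)}}_2^2\leq c_j\,\ell\,\tau^{2-2j}$ on every edge, where $c_j$
depends only on $j$ and $\Theta$.
\item With $\eta:=\max_t|\Theta(t)-t|$, we have
$|d_\star-d_2|\leq\sqrt{\ell/2}\,(\tau/2+2\eta\diam G)$.
\item Let $1\leq m\leq\infty$, and let $\psi$ be a profile whose derivatives up
to order $m$ are finite at $0^+$. Then $C:=\psi(\gamma_\star)$ is the strictly
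positive definite covariance of a process in $C^m_1(G)$. Moreover,
$C(x,y)<C(x,s)$ whenever $s$ separates $x$ from $y$.
\end{enumerate}
\end{theorem}

A single distance, which can be taken as close to $d_2$ as desired, thus serves
for all orders of smoothness. On a tree, the resulting correlations decrease
strictly along every path.

\subsection{Limits for arbitrary processes}

The next two results assume neither a spectral form nor isotropy, so they apply
both to an auxiliary process and to the final one.

\citet[Section 6]{FPA} ask about Kirchhoff conditions of higher order. Let $T_N$
be the comb obtained from $[0,1]$ by attaching two edges of length $1/N$ at each
of the points $0,1/N,\dots,1$.

\begin{proposition}\label{prop:comb}
Let $X\in C^2_2(T_N)$ have variogram $\gamma$ with $D_1(\gamma)\leq D<\infty$.
Suppose that $\norm{X''(z)-X''(z')}_2\leq\omega$ whenever the shortest-path
distance between $z$ and $z'$ is at most $1/N$. Then
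$\sqrt{\gamma}\leq30(D+1)\,\omega$ on $T_N\times T_N$.
\end{proposition}

Processes in $C^3_2(T_N)$ with uniformly bounded third derivatives and bounded
$D_1$ therefore have variograms that tend to zero as $N\to\infty$. The
second-order vertex condition cannot be dropped here. Indeed, $T_N$ has total
length at most $5$, so every derivative of $Z_\star$ is bounded uniformly in $N$,
while
\[
  \gamma_\star(0,1)\geq\frac1{10}\iint_{[0,1]^2}(a-b)^2e^{-\tau/|a-b|}\dd a\dd b>0 .
\]

For separators with two points, there is an obstruction without any vertex
conditions. Start from a unit edge with ends $o,o'$. Replace each edge by
$b\geq2$ parallel paths, each made of two edges of half the length, and perform
this step $k$ times. Call the resulting graph $W_{b,k}$.

\begin{proposition}\label{prop:diamond}
Let $\gamma$ be any variogram on $W_{b,k}$ with $D_2(\gamma)\leq D$, where
$1\leq D<\infty$. Then the ends $s,s'$ of some edge, whose length is
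$\delta=2^{-k}$, satisfy
\[
  \gamma(s,s')\geq\delta^{2H}\gamma(o,o'),\qquad
  H:=\frac12\log_2\Bigl(4-\frac{2(b-1)}{bD}\Bigr)<1 .
\]
\end{proposition}

Under the normalisation $\gamma(o,o')=1$, the first derivative therefore cannot
be bounded uniformly in $k$. For $D=1$, the exponent $H$ tends to the Brownian
value $1/2$ as $b\to\infty$. The proof adapts the argument of \citet{Newman} for
diamond graphs, with \eqref{eq:decay} in place of a bound on the distortion.

\section{Examples}\label{sec:examples}

\begin{example}[A confluence]
Let $G$ be a star with centre $s$, two unit edges ending at $x$ and $y$, and a
third edge of length $\ell-2$. For the biharmonic distance,
$\gamma_2(x,y)=2/3$ and $\gamma_2(x,s)=1/3-1/(4\ell)$.

For $p=3$ we use $\gamma_3(x,y)=\norm{Ah_{xy}}^2$ and \eqref{eq:flux}. On a short
edge, at distance $t$ from $s$, we have $|(Ah_{xy})'|=(1-t^2)/2$. This derivative
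vanishes on the third edge. For $u=(h_{xs}+h_{ys})/2$, the derivative of $Au$ is
$(1-t^2)/4-(1-t)/(2\ell)$ on the short edges. On the third edge, at distance $t$
from its leaf, it has modulus $t/(2\ell)$. Now $h_{xs}=u+h_{xy}/2$, and $Au$ is
orthogonal to $Ah_{xy}$ by symmetry. Integration gives
\[
  \gamma_3(x,y)=\frac4{15},\qquad
  \gamma_3(x,s)=\frac{\ell}{12}-\frac{11}{30}+\frac{19}{24\ell}-\frac1{2\ell^2}.
\]
Decay already fails for $\ell=7$, and for $\ell=100$ the ratio is about $29.9$.
In the latter case, a model $e^{-a\gamma_3}$ that gives the two sources a
correlation of $0.9$ gives each of them a correlation of about $0.04$ with their
confluence.
\end{example}

\begin{example}[Distances to the leaves]
On a tree with leaves $\xi_1,\dots,\xi_N$ and shortest-path distance $d$, the
variogram of \citet{Alegria} is
$\gamma(x,y)=N^{-1}\sum_j(d(\xi_j,x)-d(\xi_j,y))^2$. It is not spectral, but its
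failure is also unbounded. On the star with $N$ unit edges and centre $s$, two
leaves $x,y$ have $\gamma(x,s)=1$ and $\gamma(x,y)=8/N$.
\end{example}

\section{Discussion and conclusions}\label{sec:conclusion}

The order of a polyharmonic distance determines both the smoothness of the model
and which separating sets it respects. Up to constants, the resistance filter is
the only one with bounded failure across pairs of points. The biharmonic filter
is the smoothest with bounded failure across single points. Greater smoothness
with decay across single points requires leaving the spectral class, and
$d_\star$ achieves it. Our lower bounds concern families of graphs and do not
exclude good behaviour on a particular network.

Some questions remain. We have not optimised the constants in
Theorem~\ref{thm:main}, nor described the filters for which $D_1(f)$ is exactly
one. We do not know whether the exponent in Proposition~\ref{prop:diamond} is
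sharp. Finally, $\gamma_\star$ is a double integral over the graph, and its
efficient evaluation on large networks has still to be studied.

\appendix

\section{Technical results}\label{app:technical}

The first lemma allows us to compute with point masses in place of the length
measure. Attaching pieces of large length and small diameter is a familiar
device in spectral geometry \citep[Example 5.1]{Kennedy}.

Let $G_0$ be a metric graph with masses $m_i>0$ at some of its vertices $v_i$.
Define $A_0$ on $\En(G_0)$ by $\ip{A_0u,u}:=\min_c\sum_im_i(u(v_i)-c)^2$.
Equivalently,
\begin{equation}\label{eq:A0}
  \ip{A_0u,w}=\sum_im_i\bigl(u(v_i)-u_*\bigr)w(v_i),\qquad
  u_*:=\frac{\sum_im_iu(v_i)}{\sum_im_i}.
\end{equation}
For $0<\varepsilon<1$, we build $G_\varepsilon$ as follows. Multiply all lengths
of $G_0$ by $\varepsilon$. At each $v_i$, attach through one of its leaves a tree
of maximum degree three, of total length $m_i/\varepsilon$, and contained within
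distance $\varepsilon^3$ of $v_i$. A binary tree with $2^r-1$ equal edges in $r$
generations will do for large $r$. We identify the points of $G_0$ with their
copies in $G_\varepsilon$, and write $\gamma_f^\varepsilon$ for the spectral
variogram of $G_\varepsilon$.

\begin{lemma}\label{lem:load}
Let $f$ be a filter, $x,y\in G_0$ and $\lambda,\mu>0$. Potentials and norms below
are those of $G_0$.
\begin{enumerate}
\item If $A_0h_{xy}=h_{xy}/\lambda$, then
$\varepsilon^{-1}\gamma^\varepsilon_f(x,y)\to\lambda f(\lambda)\norm{h_{xy}}^2$
as $\varepsilon\to0$.
\item If $A_0u=u/\mu$ with $u\neq0$, then
\[
  \liminf_{\varepsilon\to0}\varepsilon^{-1}\gamma^\varepsilon_f(x,y)
  \geq\mu f(\mu)\,\frac{(u(x)-u(y))^2}{\norm u^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J:\En(G_0)\to\En(G_\varepsilon)$ send $u$ to $\sqrt\varepsilon\,u$, extended
as a constant on each attached tree. This is an isometry, and $J^*w$ is the
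restriction of $w/\sqrt\varepsilon$ to $G_0$. Hence the potential of $x,y$ in
$G_\varepsilon$ is $\sqrt\varepsilon\,Jh_{xy}$, and
\[
  \ip{JA_0J^*w,w}=\min_c\sum_i\frac{m_i}{\varepsilon}\bigl(w(v_i)-c\bigr)^2 .
\]
Let $A_\varepsilon$ be the operator $A$ of $G_\varepsilon$, and take $w$ with
$\norm w=1$. By the Cauchy--Schwarz inequality, the oscillation of $w$ is
$O(\varepsilon^{1/2})$, and $|w-w(v_i)|\leq\varepsilon^{3/2}$ on the $i$th tree.
Let $c$ lie in the range of $w$. The scaled copy of $G_0$ contributes
$O(\varepsilon^2)$ to $\int(w-c)^2$. On the $i$th tree,
$(w-c)^2=(w(v_i)-c)^2+O(\varepsilon^2)$. Thus
\[
  \int_{G_\varepsilon}(w-c)^2
  =\sum_i\frac{m_i}{\varepsilon}\bigl(w(v_i)-c\bigr)^2+O(\varepsilon),
\]
uniformly in $w$ and $c$. Both minima over $c$ are attained in the range of $w$,
so $A_\varepsilon-JA_0J^*$ has operator norm $O(\varepsilon)$.

Let $\sigma_\varepsilon$ be the spectral measure of $A_\varepsilon$ at $Jh_{xy}$,
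and $\sigma$ that of $A_0$ at $h_{xy}$. These measures are supported in a common
interval $[0,K]$. By the norm estimate, the moments of $\sigma_\varepsilon$
converge to those of $\sigma$, so $\sigma_\varepsilon\to\sigma$ weakly. By
\eqref{eq:operator},
$\varepsilon^{-1}\gamma_f^\varepsilon(x,y)=\int F\dd\sigma_\varepsilon$. On
$[0,K]$ the function $F$ is bounded, non-negative, lower semicontinuous, and
continuous away from $0$. In the first case $\sigma$ is concentrated at
$1/\lambda$, so the integrals converge to $F(1/\lambda)\norm{h_{xy}}^2$. In the
second case their lower limit is at least
$\int F\dd\sigma\geq F(1/\mu)\ip{h_{xy},u}^2/\norm u^2$.
\end{proof}

The next lemma is classical. It combines the L\"owner--Heinz inequality with
Jensen's operator inequality for the operator concave function $t^\beta$ and the
operator convex function $t^{1+\beta}$ \citep{Bhatia,Hansen}.

\begin{lemma}\label{lem:jensen}
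Let $0<\beta\leq1$, let $0\leq M\leq M'$ be bounded operators on a Hilbert space,
and let $J$ be an isometry into that space. Then
\[
  M^\beta\leq(M')^\beta,\qquad J^*M^\beta J\leq(J^*MJ)^\beta,\qquad
  (J^*MJ)^{1+\beta}\leq J^*M^{1+\beta}J .
\]
\end{lemma}

\begin{lemma}\label{lem:path}
Let $G$ be a tree with $q$ unit edges, and let $x=v_0,v_1,\dots,v_N=y$ be the
vertices of a path. Let $V\subset\En$ be the span of the orthonormal vectors
$e_i:=h_{v_iv_{i-1}}$, $1\leq i\leq N$. Let $B$ be the compression of $A$ to $V$.
Then:
\begin{enumerate}
\item $B\geq I/12$;
\item $\ip{B^\alpha h_{xs},h_{xs}}\leq3^\alpha\ip{B^\alpha h_{xy},h_{xy}}$ for
every $\alpha>0$ and every vertex $s$ of the path;
\item $\norm{Au}^2\leq81q\norm{Bu}^2$ for every $u\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
A function $u=\sum u_ie_i$ has slope $u_i$ on the $i$th edge of the path and is
constant on the branches leaving the path. The integral of $(u-c)^2$ over that
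edge is at least $u_i^2/12$, which proves the first claim.

Let $m_j$ be the total length of the branches leaving the path at $v_j$, plus
half the number of path edges at $v_j$. Then $m_j\geq1/2$, $\sum m_j=q$ and
$\bar u=q^{-1}\sum m_ju(v_j)$. Integrating on each edge gives
\[
  \int_G(u-c)^2=\sum_jm_j\bigl(u(v_j)-c\bigr)^2-\tfrac16\norm u^2 .
\]
Put $B_0:=B+I/6$. It commutes with $B$, and $B\leq B_0\leq3B$ by the first claim.
The vector $b:=B_0u$ has coordinates $b_i=\sum_{j\geq i}m_j(u(v_j)-\bar u)$. With
$b_0=b_{N+1}=0$, we obtain
\begin{equation}\label{eq:b}
  m_j\bigl(u(v_j)-\bar u\bigr)=b_j-b_{j+1},\qquad
  u_i=\frac{b_i-b_{i+1}}{m_i}+\frac{b_i-b_{i-1}}{m_{i-1}} .
\end{equation}
The matrix of $B_0^{-1}$ therefore has non-positive off-diagonal entries. It
follows that $e^{-tB_0^{-1}}$ has non-negative entries for $t\geq0$, and so does
\[
  B_0^\alpha=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-tB_0^{-1}}\dd t .
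\]
Now $h_{yx}$ is the sum of all the $e_i$, and $h_{sx}$ is the sum of some of them.
Hence $\ip{B_0^\alpha h_{xs},h_{xs}}\leq\ip{B_0^\alpha h_{xy},h_{xy}}$. Since $B$
and $B_0$ commute, $B^\alpha\leq B_0^\alpha\leq3^\alpha B^\alpha$, and the second
claim follows.

For the third claim, \eqref{eq:b} gives $m_j|u(v_j)-\bar u|\leq2\norm b$, so
$|u-\bar u|\leq4\norm b$ on $G$. Off the path, \eqref{eq:flux} gives
$|(Au)'|\leq2\norm b$. On the $i$th edge of the path, $(Au)'$ has mean
$\ip{Bu,e_i}$, whose modulus is at most $\norm{Bu}\leq\norm b$. Its Lipschitz
constant there is at most $4\norm b$, so $|(Au)'|\leq3\norm b$. Thus
$\norm{Au}^2\leq9q\norm b^2\leq81q\norm{Bu}^2$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:spectral}}

\begin{proof}[Proof of Proposition~\ref{prop:bernstein}]
Let $s$ separate $x$ from $y$, and let $u,w$ be as in \eqref{eq:disjoint}. Put
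$\hat u_k:=\int u\phi_k$ and $\hat w_k:=\int w\phi_k$. Then
$\phi_k(x)-\phi_k(s)=\ip{u,\phi_k}=\lambda_k\hat u_k$, and similarly for $y$.
With $g(\lambda):=\lambda^2f(\lambda)$, we get
\[
  \gamma_f(x,s)+\gamma_f(s,y)-\gamma_f(x,y)
  =2\sum_{k\geq1}g(\lambda_k)\hat u_k\hat w_k .
\]
By Parseval's identity and \eqref{eq:disjoint},
\begin{gather*}
  \sum_{k\geq1}\hat u_k\hat w_k=-\frac1\ell\int_Gu\int_Gw\leq0,\qquad
  \sum_{k\geq1}\lambda_k\hat u_k\hat w_k=\ip{u,w}=0,\\
  \sum_{k\geq1}(1-e^{-t\lambda_k})\hat u_k\hat w_k=-\int_Gu\,e^{-tL}w\leq0 .
\end{gather*}
Inserting \eqref{eq:bernstein} completes the proof. Fubini's theorem applies
because $g(\lambda)=O(1+\lambda)$ and $u,w\in H^1(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound for $D_1$.} Assume $Q:=Q(f)<\infty$ and let
$g(\lambda):=\lambda^2f(\lambda)$. We use Peetre's argument for quasi-concave
functions \citep[Section 5.4]{Bergh}. The definition of $Q$ gives
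$g(\mu)\leq Qg(\lambda)\max\{1,\mu/\lambda\}$. Hence
\[
  g_1(\mu):=\inf_{\lambda>0}Qg(\lambda)\bigl(1+\mu/\lambda\bigr)
\]
is concave and non-decreasing, and $g\leq g_1\leq2Qg$. Integrating its
non-increasing derivative, we can write
\[
  g_1(\lambda)=a+b\lambda+\int_{(0,\infty)}\min\{1,t\lambda\}\,\nu(\mathrm dt)
\]
with $a,b\geq0$ and a measure $\nu$. Since
$\min\{1,r\}\leq2(1-e^{-r})\leq2\min\{1,r\}$, the Bernstein function
$\tilde g(\lambda):=a+b\lambda+2\int(1-e^{-t\lambda})\,\nu(\mathrm dt)$ satisfies
$g\leq\tilde g\leq4Qg$. Set $\tilde f(\lambda):=\tilde g(\lambda)/\lambda^2$. If
$s$ separates $x$ from $y$, Proposition~\ref{prop:bernstein} gives
\[
  \gamma_f(x,s)\leq\gamma_{\tilde f}(x,s)\leq\gamma_{\tilde f}(x,y)
  \leq4Q\,\gamma_f(x,y).
\]

\emph{Lower bound for $D_1$.} Fix $\lambda,\mu>0$ and
$0<\eta<\min\{1,\lambda/\mu\}$, and put $r:=\lambda/(\eta\mu)>1$. Let $G_0$ be the
star with centre $s$ and leaves $x,y,z$ at distances $1$, $1$ and $(r-1)/2$. Give
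$x$ and $y$ the mass $1/\lambda$ each, and give $z$ the mass
$2\eta/((1-\eta)\lambda)$. Then $z$ carries the fraction $\eta$ of the total
mass. The graphs $G_\varepsilon$ are trees of maximum degree three, in which $s$
separates $x$ from $y$.

The potential $h_{xy}$ takes the values $1,-1,0$ at $x,y,z$, and
$\norm{h_{xy}}^2=2$. By \eqref{eq:A0}, $A_0h_{xy}=h_{xy}/\lambda$. The function
$u:=h_{xz}+h_{yz}$ takes the values $r,r,r-1,0$ at $x,y,s,z$. It has
$\norm u^2=2r$ and $u_*=(1-\eta)r$. Thus
\[
  \ip{A_0u,w}=\frac{\eta r}{\lambda}\bigl(w(x)+w(y)-2w(z)\bigr)=\frac1\mu\ip{u,w}.
\]
Lemma~\ref{lem:load} now gives
\[
  \liminf_{\varepsilon\to0}
  \frac{\gamma^\varepsilon_f(x,s)}{\gamma^\varepsilon_f(x,y)}
  \geq\frac{\mu f(\mu)/(2r)}{2\lambda f(\lambda)}
  =\frac\eta4\,\frac{\mu^2f(\mu)}{\lambda^2f(\lambda)} .
\]
Let $\eta$ increase to $\min\{1,\lambda/\mu\}$, and take the supremum over
$\lambda$ and $\mu$.

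\emph{Upper bound for $D_n$.} Let $S$ separate $x$ from $y$, with $|S|\leq n$.
For $s\in S$, put $u_s:=(h_{xs}-h_{xs}(s))/R(x,s)$. This function is
non-negative, equals $1$ at $x$ and $0$ at $s$, and has
$\norm{u_s}^2=1/R(x,s)$. Let $u:=\min_{s}u_s$ on the component of $G\setminus S$
that contains $x$, and $u:=0$ elsewhere. Then $u\in H^1(G)$ and
$(u')^2\leq\sum_s(u_s')^2$ almost everywhere. Therefore
\[
  1=\bigl(u(x)-u(y)\bigr)^2\leq R(x,y)\norm u^2
  \leq\frac{n\,R(x,y)}{\min_{s\in S}R(x,s)} .
\]
The bound follows, because $\gamma_f$ lies between $\inf\lambda f(\lambda)\cdot R$
and $\sup\lambda f(\lambda)\cdot R$.

\emph{Lower bound for $D_n$.} We put masses on the graph of
\citet[Proposition 3.9]{FPA}. Fix $\lambda,\mu>0$. Join each of $s_1,\dots,s_n$
to both $x$ and $y$ by unit edges. Give $x$ and $y$ the mass $n/\lambda$ each,
and each $s_i$ the mass $2/\mu$. The set $\{s_1,\dots,s_n\}$ separates $x$ from
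$y$ in $G_\varepsilon$.

The potential $h_{xy}$ equals $1/n$ at $x$, $-1/n$ at $y$ and $0$ at each $s_i$.
Hence $\norm{h_{xy}}^2=2/n$ and $A_0h_{xy}=h_{xy}/\lambda$. For fixed $i$, let
$u$ be linear on the edges, with $u(x)=u(y)=0$ and $u(s_j)=\delta_{ij}-1/n$.
Since $\sum_ju(s_j)=0$,
\[
  \ip{u,w}=2\sum_ju(s_j)w(s_j)=\mu\ip{A_0u,w},\qquad
  \frac{(u(x)-u(s_i))^2}{\norm u^2}=\frac{n-1}{2n}.
\]
By Lemma~\ref{lem:load}, for every $i$,
\[
  \liminf_{\varepsilon\to0}
  \frac{\gamma^\varepsilon_f(x,s_i)}{\gamma^\varepsilon_f(x,y)}
  \geq\frac{n-1}{4}\,\frac{\mu f(\mu)}{\lambda f(\lambda)} .
\]
Taking the supremum over $\lambda$ and $\mu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
For $1\leq p\leq2$, $\lambda^{2-p}$ is a Bernstein function, so
Proposition~\ref{prop:bernstein} applies. Moreover, $P(f)=1$ for $p=1$,
$P(f)=\infty$ for $p>1$, and $Q(f)=\infty$ for $p>2$. The remaining claims follow
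from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bound.} We use the notation of Lemma~\ref{lem:path} for the path from
$x$ to $y$. Suppose first that $p=2+\beta$ with $0<\beta\leq1$. The map
$J:=A^{1/2}B^{-1/2}:V\to\En$ is an isometry. By the third claim of
Lemma~\ref{lem:path}, $J^*AJ\leq81qB$. Lemma~\ref{lem:jensen} then gives
$J^*A^\beta J\leq(81q)^\beta B^\beta$. Evaluating at $B^{1/2}h_{xs}$, we obtain
\[
  \gamma_p(x,s)=\ip{A^{1+\beta}h_{xs},h_{xs}}
  \leq(81q)^\beta\ip{B^{1+\beta}h_{xs},h_{xs}} .
\]
The last inequality of Lemma~\ref{lem:jensen}, applied to the inclusion of $V$ in
$\En$, gives $\ip{B^{1+\beta}h_{xy},h_{xy}}\leq\gamma_p(x,y)$. Together with the
second claim of Lemma~\ref{lem:path}, this shows that
$K_p(q)\leq3^{p-1}(81q)^{p-2}$.

Now let $p>3$. The oscillation of any $u\in\En$ is at most $\sqrt q\norm u$, so
$A\leq q^2I$. Hence $\gamma_p(x,s)\leq q^{2p-6}\gamma_3(x,s)$. The function
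$p\mapsto\log\gamma_p(x,y)$ is convex by H\"older's inequality, and
$\gamma_2(x,y)\geq\gamma_1(x,y)/12$ by the first claim of Lemma~\ref{lem:path}.
It follows that $\gamma_p(x,y)\geq12^{3-p}\gamma_3(x,y)$. Thus
$K_p(q)\leq12^{p-3}q^{2p-6}K_3(q)\leq C_pq^{2p-5}$.

\emph{Lower bound.} Since $K_p(q)>0$, we may assume $q\geq24$. Let
$1\leq N\leq q/8$ be an integer. An \emph{arm} consists of one edge with $N-1$
further edges attached at its far end. Take a path of length $q-4N$ and attach
two arms at each of its ends. Let $s$ be one end of the path, and let $x,y$ be
its neighbours in the two arms.

The exchange of the two arms at $s$ commutes with $A$, and $h_{xy}$ is odd under
it. An odd function vanishes outside these arms, whose points are within
distance $2$ of $s$. It therefore satisfies $\int u^2\leq2N\norm u^2$. So
$A\leq2N\,I$ on the odd subspace, and
\begin{equation}\label{eq:twins}
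  \gamma_p(x,y)\leq2(2N)^{p-1}.
\end{equation}

Let $o$ be the midpoint of the central path. Its distance $M$ from $s$ is at
least $q/4$. On the half of the tree that contains $s$, impose a Dirichlet
condition at $o$. Let $\phi\geq0$ be an eigenfunction for the lowest eigenvalue
$\lambda>0$ of this problem. The test function that is linear from $o$ to $s$ and
constant on the arms gives $\lambda\leq3/M^2\leq48/q^2$. The odd reflection of
$\phi$ about $o$ is an eigenfunction of $L$, which we normalise in $L^2(G)$.

By \eqref{eq:flux}, the derivative of $\phi$ at $z$, directed away from $o$, is
$\lambda\int_{T_z}\phi$. Thus $\phi$ increases away from $o$ on the half
containing $s$, and
\[
  \max\phi-\phi(s)\leq2\lambda N\max\phi\leq\frac{12}{q}\max\phi .
\]
Hence $\phi(s)\geq\frac12\max\phi\geq1/(2\sqrt q)$. Integrating the derivative
from $s$ to $x$ gives
$\phi(x)-\phi(s)\geq\lambda(N-\frac12)\phi(s)\geq\lambda N/(4\sqrt q)$. Keeping
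only this eigenfunction in \eqref{eq:intro}, and using $p>2$, we find
\[
  \gamma_p(x,s)\geq\frac{\lambda^{2-p}N^2}{16q}
  \geq\frac{48^{2-p}}{16}\,q^{2p-5}N^2 .
\]
By \eqref{eq:twins}, $K_p(q)\geq c\,q^{2p-5}N^{3-p}$, where $c>0$ depends only on
$p$. Choose $N=1$ if $p\geq3$, and $N=\lfloor q/8\rfloor$ if $p<3$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:smooth}}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
For small $\delta$, let $\chi$ be the tent function $\max\{\delta-|z-x|,0\}$ on
the edge of $x$, extended by zero. Put $U:=Z_f(x+\delta)-Z_f(x)$ and
$W:=Z_f(x-\delta)-Z_f(x)$. On $G$, the variogram $\gamma_f$ is at most a constant
times $R$, so $\norm U_2$ and $\norm W_2$ tend to $0$ with $\delta$.

Under the first hypothesis, Theorem~\ref{thm:main} gives $Q(f)<\infty$. Hence
$\lambda_k^2f(\lambda_k)\geq c:=\lambda_1^2f(\lambda_1)/Q(f)$ for all $k\geq1$.
Moreover,
\[
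  2\phi_k(x)-\phi_k(x+\delta)-\phi_k(x-\delta)
  =\ip{\chi,\phi_k}=\lambda_k\int_G\chi\phi_k .
\]
Parseval's identity gives
\begin{equation}\label{eq:second}
  \norm{U+W}_2^2\geq c\int_G(\chi-\bar\chi)^2
  =c\Bigl(\frac23\delta^3-\frac{\delta^4}{\ell}\Bigr).
\end{equation}
To pass from $Z_f$ to $Y$, we use the same expansion as
\citet[proof of Theorem 4.1]{FPA}:
\[
  e^{-t\norm{X-X'}_2^2}=\sum_{j\geq0}\frac{(2t)^j}{j!}\,
  e^{-t\norm X_2^2}\,e^{-t\norm{X'}_2^2}\,\bigl(\E XX'\bigr)^j .
\]
Each term is a positive semidefinite kernel in the random variables $X,X'$.
Evaluate at $U,0,W$ with coefficients $1,-2,1$, and keep only the term $j=1$. If
$\nu$ is the measure of $\psi$, we get
\[
  \E\bigl(Y(x+\delta)-2Y(x)+Y(x-\delta)\bigr)^2
  \geq\int2t\,\bigl\lVert e^{-t\norm U_2^2}U+e^{-t\norm W_2^2}W\bigr\rVert_2^2
  \,\nu(\mathrm dt).
\]
Since $\bigl|\norm U_2^2-\norm W_2^2\bigr|\leq\norm{U+W}_2\norm{U-W}_2$, the norm
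in the integral is at least
\[
  \bigl(e^{-t\norm U_2^2}-t\norm{U-W}_2\norm W_2\bigr)\norm{U+W}_2 .
\]
Choose a compact interval in $(0,\infty)$ of positive $\nu$-measure. For small
$\delta$, the first factor exceeds $1/2$ on this interval, and \eqref{eq:second}
gives the first claim. If $Y$ had a second mean-square derivative at $x$,
Taylor's formula would make the expectation $O(\delta^4)$.

Under the second hypothesis, $P(f)<\infty$, so $\gamma_f\geq c'R$ for some
$c'>0$. The Cauchy--Schwarz inequality gives
$R(x,x+\delta)\geq\delta^2/\norm\chi^2=\delta/2$. The function $\psi(0)-\psi(r)$
is concave and strictly increasing, so it is at least a positive multiple of $r$
near $0$. Since
$\E(Y(x+\delta)-Y(x))^2=2\bigl(\psi(0)-\psi(\gamma_f(x,x+\delta))\bigr)$, the
second claim follows.

Finally, let $\psi(r)=e^{-r}$. By Corollary~\ref{cor:powers}, $\gamma_2$
satisfies the first hypothesis and $\gamma_1$ the second. For $\gamma_1$, the
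increment has variance at most $2\delta$. For $\gamma_2$, \eqref{eq:second} is an
equality with $c=1$. Also $\gamma_2\leq\ell R^2$, which is $O(\delta^2)$ on the
three points involved. Expanding the exponential shows that the second
difference of $Y$ has variance
$2\norm{U+W}_2^2+O(\delta^4)=\frac43\delta^3+O(\delta^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $\pi$ be the finite measure
$(2\ell)^{-1}R(a,b)^2e^{-\tau/R(a,b)}\dd a\dd b$ on pairs of distinct points.
Define $\Phi:G\to L^2(\pi)$ by $\Phi(x)(a,b):=\Theta(v_{ab}(x))$. Then
$d_\star(x,y)$ is the $L^2(\pi)$ distance between $\Phi(x)$ and $\Phi(y)$. Let
$Z_\star(x)$ be the image of $\Phi(x)$ under an isonormal Gaussian process on
$L^2(\pi)$.

(1) Let $x\neq y$. The integrand defining $\gamma_\star(x,y)$ is continuous in
$(a,b)$ off the diagonal, and it is positive at $(a,b)=(x,y)$. Hence
$d_\star(x,y)>0$, and $d_\star$ is a distance. Now let $s$ separate $x$ from $y$,
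and let $u,w$ be as in \eqref{eq:disjoint}. We have
$R(a,b)(v_{ab}(x)-v_{ab}(s))=\ip{h_{ab},u}=u(a)-u(b)$, and similarly for $y$.
Therefore
\[
  R(a,b)^2\bigl(v_{ab}(x)-v_{ab}(s)\bigr)\bigl(v_{ab}(y)-v_{ab}(s)\bigr)
  =-u(a)w(b)-u(b)w(a)\leq0 .
\]
Since $\Theta$ is increasing, the function
$(\Phi(x)-\Phi(s))(\Phi(y)-\Phi(s))$ is also non-positive. Its integral is
$\frac12(\gamma_\star(x,s)+\gamma_\star(s,y)-\gamma_\star(x,y))$, which proves
superadditivity.

(2) For $\pi$-almost every $(a,b)$, neither point is a vertex. On each closed
edge, $v_{ab}$ is then linear except for corners at $a$ and $b$, where it equals
$1$ and $0$. At these corners, all one-sided derivatives of $\Theta\circ v_{ab}$
vanish. Thus $\Theta\circ v_{ab}$ is $C^\infty$ on each closed edge. Since
$|v_{ab}'|\leq1/R(a,b)$, its $j$th derivative is bounded by
$R(a,b)^{-j}\max|\Theta^{(j)}|$. For $j\geq1$, the squared $L^2(\pi)$ norm of
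this bound is at most
\[
  \frac\ell2\,\max|\Theta^{(j)}|^2\,\sup_{r>0}r^{2-2j}e^{-\tau/r}
  =c_j\,\ell\,\tau^{2-2j}.
\]
By dominated convergence, $\Phi$ is $C^\infty$ on each closed edge, and its
derivatives can be computed pointwise in $(a,b)$. At a vertex $z$, the exiting
derivatives satisfy
\[
  \sum_e\partial_e(\Theta\circ v_{ab})(z)
  =\Theta'(v_{ab}(z))\sum_e\partial_ev_{ab}(z)=0 .
\]
Hence $Z_\star\in C^\infty_1(G)$, with the stated bounds.

(3) Write $R=R(a,b)$. Since $R(1-e^{-\tau/(2R)})\leq\tau/2$ and $R\leq\diam G$,
the quantities
\[
  Re^{-\tau/(2R)}\bigl(\Theta(v_{ab}(x))-\Theta(v_{ab}(y))\bigr)
  \quad\text{and}\quad R\bigl(v_{ab}(x)-v_{ab}(y)\bigr)
\]
differ by at most $\tau/2+2\eta\diam G$. The claim follows from
\eqref{eq:biharmonic} and the triangle inequality in $L^2$ for the measure
$(2\ell)^{-1}\dd a\dd b$, whose total mass is $\ell/2$.

(4) The first statement follows from parts (1) and (2) and
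Theorem~\ref{thm:known}. If $s$ separates $x$ from $y$, part (1) gives
$\gamma_\star(x,y)>\gamma_\star(x,s)$, and $\psi$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
By the second-order Kirchhoff condition, $X''$ is a well-defined continuous
process on $T_N$. Put $\delta:=1/N$. Let $x,y$ be the leaves of the two edges
attached at a point $s$ of $[0,1]$. Parametrise the first of these edges by the
distance $t$ from $s$. The first derivative vanishes at a leaf, so
\[
  X(x)-X(s)=-\int_0^\delta t\,X''(t)\dd t .
\]
Consequently
\[
  \Bigl\lVert X(x)-X(s)+\frac{\delta^2}2X''(s)\Bigr\rVert_2
  \leq\frac{\delta^2}2\,\omega,
\]
and the same holds for $y$. It follows that
$\norm{X(x)-X(y)}_2\leq\delta^2\omega$, and then that
$\norm{X(x)-X(s)}_2\leq\sqrt D\,\delta^2\omega$. Hence
$\norm{X''(s)}_2\leq(2\sqrt D+1)\omega$.

Every point of $T_N$ is within distance $\delta$ of such an $s$. So
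$\norm{X''}_2\leq(2\sqrt D+2)\omega$ everywhere. By the first-order Kirchhoff
conditions, $X'(z)$ is, up to sign, the integral of $X''$ over either side of
$z$. The shorter side has length at most $5/2$, and $\diam T_N\leq3$. Therefore
\[
  \sqrt\gamma\leq15(\sqrt D+1)\,\omega\leq30(D+1)\,\omega. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diamond}]
Let $X$ have variogram $\gamma$. Let $M_j$ be the maximum of $\gamma(s,s')$ over
the pairs that were the ends of an edge after $j$ steps of the construction. In
particular, $M_0=\gamma(o,o')$.

Fix such a pair $s,s'$ for step $j-1$, and let $x_1,\dots,x_b$ be the midpoints
of the paths that replace its edge. Put
$a_i:=\min\{\gamma(x_i,s),\gamma(x_i,s')\}\leq M_j$. In $W_{b,k}$, the set
$\{s,s'\}$ separates any two of the $x_i$. Hence $\gamma(x_i,x_l)\geq a_i/D$ for
$l\neq i$. With $X_0:=(X(s)+X(s'))/2$, we have
\[
  \sum_i\norm{X(x_i)-X_0}_2^2\geq\frac1{2b}\sum_{i,l}\gamma(x_i,x_l)
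  \geq\frac{b-1}{2bD}\sum_ia_i .
\]
The first inequality holds because the sum on the left is smallest when $X_0$ is
replaced by the average of the $X(x_i)$. The parallelogram law gives
\[
  \tfrac12\gamma(s,s')+2\norm{X(x_i)-X_0}_2^2
  =\gamma(x_i,s)+\gamma(x_i,s')\leq M_j+a_i .
\]
Summing over $i$, and using $(b-1)/(bD)\leq1$, we obtain
\[
  \frac b2\,\gamma(s,s')\leq bM_j+\Bigl(1-\frac{b-1}{bD}\Bigr)\sum_ia_i
  \leq\Bigl(2-\frac{b-1}{bD}\Bigr)bM_j .
\]
Thus $M_{j-1}\leq4^HM_j$ for $1\leq j\leq k$, and
$M_k\geq4^{-Hk}M_0=\delta^{2H}\gamma(o,o')$.
\end{proof}

\end{document}
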